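# EXACT INCREMENT FORMULAE FOR STEADY BUOYANCY-DRIVEN FLOW WITH LARGE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal boundary heating of a steady incompressible flow with dissipative and adiabatic heat is studied without smallness of the data and without uniqueness of the state. The multipliers in the increment formula are allowed to be polynomials in the state and the control. Consider an admissible point at which a prescribed temperature bound is inactive. It has such a formula with a coercive sum-of-squares remainder if and only if it is the unique global minimizer and satisfies the first-order and a strong second-order condition. If the linearized state equation is also invertible there, one fixed order of a moment-SOS hierarchy is exact for all sufficiently fine Galerkin discretizations that are spectral in the velocity.

**Keywords:** Buoyancy-driven flow, global optimality, increment formula, sums of squares, mesh independence.

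## 1. Introduction

Optimal control of steady flow is a nonconvex problem, and the usual optimality conditions are local. To recognize global minimizers, Roubíček [16] expressed the increment of the cost through the Hessian of the Lagrangian. This technique goes back to [7] and was applied to fluids in [4,11]; see [1] for a related criterion for semilinear equations. It requires a small adjoint state, and [16] also assumes data so small that the state is unique.

In finitely many variables, one can use polynomial multipliers instead [10,14]. The resulting moment-SOS (sum-of-squares) hierarchy is exact at a finite order under a constraint qualification, strict complementarity and second-order sufficiency [12,13]. Bounds for this order were recently given in [19]. For problems in function spaces, the results known to us give convergence as the order tends to infinity [5,6,8,9]. They leave open whether a finite order can certify optimality exactly, and whether that order stays bounded under mesh refinement.

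We answer both questions for the problem of [16], with arbitrary viscosity, conductivity and heating. The selection criterion $\|\theta\|_2\le\varrho$ of [16] is kept with arbitrary $\varrho$. It is assumed inactive at the minimizers in the following results; for the Oberbeck-Boussinesq model this is automatic when $\varrho$ is large.

- An exact increment formula exists if and only if the point is the unique global minimizer and satisfies the first-order and a strong second-order condition (Theorem 8). No further constraint qualification or strict complementarity is needed.
- A suitable perturbation of size $\eta$ of the cost and the sources produces a formula of order polynomial in $1/\eta$ and in the physical parameters. In general $\eta$ must be small enough (Theorem 9). For the Oberbeck-Boussinesq model, the formula exists for an open dense set of perturbations (Corollary 12).
- If the minimizer in Theorem 8 has an invertible linearized state equation, the order is independent of the Galerkin discretization, taken spectral in the velocity (Theorem 11).

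The reason is that the nonlinearities are bounded on the Hilbert tensor square of the state space (Lemma 1). This property yields degree bounds in which no dimension appears (Lemma 4, Proposition 6). The orders obtained are large, and we do not claim a practical algorithm.

## 2. The controlled system

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded smooth domain with boundary $\Gamma$. We study

$$(u\cdot\nabla)u-\nu\Delta u+\nabla p=g(1-\alpha_0\theta),\qquad \operatorname{div}u=0,\tag{1a}$$
$$u\cdot\nabla\theta-\kappa\Delta\theta=\alpha_1|\nabla u|^2+\alpha_2\theta\, g\cdot u,\tag{1b}$$
$$u=0,\qquad \kappa\,\partial_n\theta+b\theta=h\quad\text{on }\Gamma.\tag{1c}$$

Here $\nu,\kappa>0$, $\alpha_i\in\mathbb R$, $g\in L^\infty(\Omega;\mathbb R^d)$ and $0<b_{\min}\le b\le b_{\max}$. The Oberbeck-Boussinesq model is the case $\alpha_1=\alpha_2=0$. The control ranges over
$$\mathfrak H_{\rm ad}=\{h\in L^2(\Gamma);\ h_{\min}\le h\le h_{\max}\},\qquad h_{\min}<h_{\max}.$$

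Fix $\varrho>0$. Let $\mathcal R\ge2$ be an upper bound for $\nu^{\pm1}$, $\kappa^{\pm1}$, $b_{\min}^{-1}$, $b_{\max}$, $|\alpha_i|$, $\|g\|_\infty$, $|h_{\min}|$, $|h_{\max}|$, $\varrho$ and the norms of the targets in Section 3. The letters $c,C$ denote varying constants that depend only on $\Omega$.

Let $\mathcal A$ be the Stokes operator. Its domain $U=W^{2,2}\cap W^{1,2}_{0,\rm DIV}$ is normed by $\|\mathcal Au\|_2$. We give $W^{1,2}(\Omega)$ the scalar product $\kappa(\nabla\theta,\nabla\tilde v)+(b\theta,\tilde v)_\Gamma$ and put
$$Z=U\times W^{1,2}(\Omega),\qquad X=Z\times L^2(\Gamma),\qquad x=(z,h)=(u,\theta,h).$$
Define $\Pi:X\to Z$ by

$$\begin{aligned}\langle\Pi(x),(v,\tilde v)\rangle={}&\nu^{-1}\big((u\cdot\nabla)u-\nu\Delta u-g(1-\alpha_0\theta),\mathcal Av\big)+\kappa(\nabla\theta,\nabla\tilde v)+(b\theta-h,\tilde v)_\Gamma\\&-(\theta u,\nabla\tilde v)-(\alpha_1|\nabla u|^2+\alpha_2\theta g\cdot u,\tilde v)-\langle q,(v,\tilde v)\rangle .\end{aligned}$$

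The parameter $q\in Z$, $\|q\|<1$, represents an additional body force and heat source. By the $W^{2,2}$-regularity of steady Navier-Stokes flows [18], the zeros of $\Pi$ for $q=0$ are precisely the weak solutions of (1). We write

$$\Pi(x)=\Pi(0)+Ax+B(x\otimes x),\qquad Ax=z+A_0\theta-Sh.\tag{2}$$

Here $B$ is symmetric and does not involve $h$. The buoyancy operator $A_0$ takes values in $U\times\{0\}$, and $\langle Sh,(v,\tilde v)\rangle=(h,\tilde v)_\Gamma$. Tensor products always carry the Hilbert (that is, Hilbert-Schmidt) norm. Let $E$ be the compact map $x\mapsto(u,\theta)$ from $X$ into $W^{9/5,2}\times L^2$.

**Lemma 1** *There is $\beta\le\mathcal R^c$ such that, for all $T\in X\otimes X$,*
$$\|BT\|\le\beta\|T\|,\qquad\|BT\|\le\beta\|(I\otimes E)T\|.\tag{3}$$

*Proof.* Let $s,t\ge0$ and $s+t>d/2$. We show that multiplication is bounded from $W^{s,2}\otimes W^{t,2}$ to $L^2$. By extension we may work on $\mathbb R^d$. For a finite sum $T=\sum f_i\otimes\tilde f_i$, the Fourier transform of $\sum f_i\tilde f_i$ at $k$ is a constant times $\int\hat T(k-l,l)\,dl$. With $\langle l\rangle^2=1+|l|^2$, the squared modulus of this integral is at most
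$$\int\langle k-l\rangle^{-2s}\langle l\rangle^{-2t}dl\ \int\langle k-l\rangle^{2s}\langle l\rangle^{2t}|\hat T(k-l,l)|^2dl .$$
The first factor is at most $2\int\langle l\rangle^{-2(s+t)}dl<\infty$. Integration in $k$ proves the assertion.

Apply it to $(u\cdot\nabla)u$, $\theta u$ and $|\nabla u|^2$, with $(s,t)=(\frac95,\frac45)$, $(0,\frac95)$ and $(\frac45,\frac45)$ respectively. This gives $\|BT\|\le\mathcal R^c\|(E\otimes E)T\|$, which implies (3). ■

In particular, $N(x):=\Pi(x)-z$ maps weakly convergent sequences to norm convergent ones, and each $N'(x)$ is compact.

**Lemma 2** *There is $R\in[1,\mathcal R^c]$, independent of $q$, such that every zero of $\Pi$ with $h\in\mathfrak H_{\rm ad}$ and $\|\theta\|_2\le\varrho$ satisfies $\|x\|<R$. If $\alpha_1=\alpha_2=0$, then zeros exist for each $h\in\mathfrak H_{\rm ad}$, and they all satisfy $\|\theta\|_2\le\varrho_0$ for some $\varrho_0\le\mathcal R^c$ independent of $\varrho$ and $q$.*

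*Proof.* Testing the momentum equation by $u$ bounds $\|\nabla u\|_2$. The inequality $\|(u\cdot\nabla)u\|_2\le C\|\nabla u\|_2^{3/2}\|\mathcal Au\|_2^{1/2}$ then bounds $\|\mathcal Au\|_2$. So the right-hand side of (1b) is bounded in $L^2$, and testing by $\theta$ completes the estimate.

If $\alpha_1=\alpha_2=0$, the last test alone gives $\varrho_0$. These estimates also hold for $z+sN(x)=0$, $0\le s\le1$, so the Leray-Schauder theorem applies. ■

## 3. The optimal control problem

Let $\xi\in\{0,1\}$, $u_d\in W^{\xi,2}(\Omega;\mathbb R^d)$ and $\theta_d\in L^2(\Omega)$. Consider

$$(\mathfrak P)\quad\begin{cases}\text{Minimize}&J(x):=\frac\xi2\|\nabla(u-u_d)\|_2^2+\frac{1-\xi}2\|u-u_d\|_2^2+\frac12\|\theta-\theta_d\|_2^2+\|h\|_{2,\Gamma}^2+\langle\zeta,x\rangle\\ \text{subject to}&\Pi(x)=0,\quad\|\theta\|_2\le\varrho,\quad h\in\mathfrak H_{\rm ad}.\end{cases}$$

The parameters $(\zeta,q)$ range over $\mathcal D=\{(\zeta,q)\in X\times Z;\ \|\zeta\|+\|q\|<1\}$. The problem of [16] is the case $(\zeta,q)=(0,0)$, with the weight printed there as $\xi-1$ read as $1-\xi$. We denote by $j$ the homogeneous quadratic part of $J$.

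Let $\mathcal G$ consist of the concave polynomials
$$\varrho^2-\|\theta\|_2^2,\qquad(\varphi,h-h_{\min})_\Gamma,\qquad(\varphi,h_{\max}-h)_\Gamma\qquad(0\le\varphi\in L^2(\Gamma)).$$
Put $\gamma_R=R^2-\|x\|^2$ and $\mathcal C=\{x;\ \gamma_R(x)\ge0,\ \gamma(x)\ge0\ \forall\gamma\in\mathcal G\}$. By Lemma 2, the admissible set is $\mathcal C\cap\Pi^{-1}(0)$. It is weakly compact, so $(\mathfrak P)$ has a solution whenever this set is nonempty.

A *polynomial* is a finite sum of bounded multilinear maps restricted to the diagonal. Let $\mathcal S_k$ be the set of all $\|P(x)\|^2$, where $P$ is a polynomial of degree at most $k$ with values in a Hilbert space. Direct sums and tensor products show that $\mathcal S_k$ is a convex cone and $\mathcal S_k\mathcal S_l\subset\mathcal S_{k+l}$. Operator square roots show two further facts:

- Nonnegative quadratic forms belong to $\mathcal S_1$.
- If bounded operators satisfy $D_1^*D_1\le D_2^*D_2$, then $\|D_2P\|^2-\|D_1P\|^2\in\mathcal S_k$.

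Put $\mathcal T_0=[0,\infty)$ and $\mathcal T_k=\mathcal S_k+\gamma_R\mathcal S_{k-1}$. Let $\mathcal M_k$ be the cone of finite sums
$$\tau_0+\sum_i\tau_i\gamma_i+\langle\Lambda,\Pi\rangle,\qquad\tau_0\in\mathcal T_k,\quad\tau_i\in\mathcal T_{k-1},\quad\gamma_i\in\mathcal G,\quad\deg\Lambda\le2k-2,$$
where $\Lambda$ is a $Z$-valued polynomial. Then $\mathcal T_l\mathcal T_k\subset\mathcal T_{k+l}$ and $\mathcal T_l\mathcal M_k\subset\mathcal M_{k+l}$. Every element of $\mathcal M_k$ is nonnegative on the admissible set.

For an admissible $\bar x$, we abbreviate
$$y=x-\bar x,\qquad r=\|y\|^2,\qquad f=J-J(\bar x).$$
An **exact increment formula of order $k$** at $\bar x$ is a relation $f-\delta r\in\mathcal M_k$ with $\delta>0$. Written out, it is an identity
$$J(x)-J(\bar x)=\delta\|x-\bar x\|^2+\tau_0(x)+\sum_i\tau_i(x)\gamma_i(x)+\langle\Lambda(x),\Pi(x)\rangle\qquad\forall x\in X.\tag{4}$$

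**Lemma 3** *There is $a\in[\mathcal R^{-c},1]$ such that*
$$a\|y\|^2\le j(y)+\|\Pi'(x)y\|^2\qquad\text{for all } y\in X,\ \|x\|\le R,\tag{5}$$
*and, for each admissible $\bar x$,*
$$j(x-\bar x)-ar\in\mathcal M_2.\tag{6}$$

*Proof.* By (2), $\|y\|^2\le2\|Ay\|^2+\mathcal R^cj(y)$. Interpolation gives $\|Ey\|^2\le\varepsilon\|y\|^2+C\varepsilon^{-9}j(y)$ for $0<\varepsilon\le1$. Hence, for some $C_1\in[8,\mathcal R^c]$,
$$\|y\|^2+32\beta^2R^2\|Ey\|^2\le4\|Ay\|^2+C_1j(y).\tag{7}$$
Since $\|Ay\|\le\|\Pi'(x)y\|+2\beta R\|Ey\|$, we get (5) with $a=1/C_1$.

For $y=x-\bar x$ we have $\Pi(x)=Ay+D$, where $D=B((x+\bar x)\otimes y)$. Therefore $\|Ay\|^2-\|D\|^2=\langle Ay-D,\Pi\rangle$. By (3), $\beta^2\|x+\bar x\|^2\|Ey\|^2-\|D\|^2\in\mathcal S_2$. Moreover,
$$4R^2-\|x\pm\bar x\|^2=2\gamma_R(x)+2\gamma_R(\bar x)+\|x\mp\bar x\|^2\in\mathcal T_1.\tag{8}$$
Thus $4\beta^2R^2\|Ey\|^2-\|Ay\|^2\in\mathcal M_2$. Together with (7), this proves (6). ■

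## 4. Increment formulae with a small defect

In Lemma 4 and Proposition 6, the setting is abstract. The spaces $X,Z$ are arbitrary Hilbert spaces, $\Pi$ is any quadratic map with $\|BT\|\le\beta\|T\|$, and $\mathcal G$ is any family of concave polynomials of degree at most two.

**Lemma 4** (A dimension-free estimate.) *Let $F$ be a convex polynomial of degree at most two, $K\ge0$, and $F+K\|\Pi\|^2\ge0$ on $\mathcal C$. Then, for $k\ge1$,*
$$F+\varepsilon\in\mathcal M_{k+1}\qquad\text{whenever}\quad\varepsilon>K\beta^2R^4/k .$$

*Proof. Step 1: duality.* Let $V_k$ be the span of the products of $k$ polynomials of degree at most two. Each $P\in V_k$ satisfies $M\pm P\in\mathcal T_k$ for some constant $M$. For $k=1$, this follows from $M'(1+\|x\|^2)\pm P\in\mathcal S_1$ by adding $M'\gamma_R$. For products, use
$$2(MM'\pm PP')=(M+P)(M'\pm P')+(M-P)(M'\mp P').$$

A *pseudo-expectation of order $k$* is a linear functional $\mathbb E$ on $V_k$ with $\mathbb E1=1$ that is nonnegative on $\mathcal M_k\cap V_k$. If $-1\in\mathcal M_{k+1}$, the lemma is trivial. Otherwise $P\mapsto\inf\{M;\ M-P\in\mathcal M_{k+1}\}$ is finite and sublinear on $V_{k+1}$, and its linear minorants are pseudo-expectations. By the Hahn-Banach theorem, it suffices to prove $-\mathbb EF\le K\beta^2R^4/k$ for every pseudo-expectation of order $k+1$.

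*Step 2: mean and covariance.* Let $\mathbb E$ have order at least one. Define $m\in X$ and an operator $\Sigma\ge0$ by
$$\langle m,v\rangle=\mathbb E\langle x,v\rangle,\qquad\langle\Sigma v,v'\rangle=\mathbb E\big[\langle x-m,v\rangle\langle x-m,v'\rangle\big].$$
These expressions are bounded in $v,v'$, because $R^2\|v\|^2-\langle x,v\rangle^2\in\mathcal T_1$. Also $\operatorname{tr}\Sigma\le\mathbb E\|x-m\|^2\le R^2$.

A convex quadratic polynomial exceeds its tangent at $m$ by an element of $\mathcal S_1$. Hence $F(m)\le\mathbb EF$ and $m\in\mathcal C$.

The identity $\mathbb E\langle T,(x-m)\otimes(x-m)\rangle=\langle T,\Sigma\rangle$ holds for tensors $T$ of finite rank. Both sides are continuous in $T\in X\otimes X$, so it holds for all $T$. Since $\mathbb E\langle\lambda,\Pi\rangle=0$ for every $\lambda\in Z$, we obtain $\Pi(m)=-B\Sigma$. Let $s_i$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_i$. Then
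$$-\mathbb EF\le-F(m)\le K\|\Pi(m)\|^2\le K\beta^2\sum_is_i^2.\tag{9}$$

*Step 3: reweighting.* We prove by induction that every pseudo-expectation of order $k+1$ satisfies
$$-k\,\mathbb EF\le K\beta^2R^2\,(R^2-\|m\|^2).\tag{10}$$
This is clear for $k=0$. Let $k\ge1$. Take the first $l$ eigenvectors and write $x_i=\langle x,v_i\rangle$. For $\sigma\in\{-1,1\}^l$ put
$$p_\sigma=\frac12\Big(1+\frac1R\sum_{i\le l}\sigma_ix_i\Big)^2+\frac12\Big(1-\frac1{R^2}\sum_{i\le l}x_i^2\Big)\in\mathcal T_1.$$
Writing $\operatorname{av}$ for the average over $\sigma$, we have $\operatorname{av}p_\sigma=1$ and $\operatorname{av}\sigma_ip_\sigma=x_i/R$.

Let $\pi_\sigma=\mathbb Ep_\sigma\ge0$. If $\pi_\sigma=0$, then $\mathbb E(p_\sigma\,\cdot)$ vanishes on $V_k$ by Step 1, and we omit this term. Otherwise $\mathbb E_\sigma=\mathbb E(p_\sigma\,\cdot)/\pi_\sigma$ is a pseudo-expectation of order $k$; call its mean $m_\sigma$. We have $\operatorname{av}\pi_\sigma\mathbb E_\sigma=\mathbb E$ on $V_k$, and
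$$\operatorname{av}\,\pi_\sigma\Big\langle m_\sigma-m,\sum_{i\le l}\sigma_is_iv_i\Big\rangle=\frac1R\sum_{i\le l}s_i^2.$$
The vector $\sum_{i\le l}\sigma_is_iv_i$ has squared norm $\sum_{i\le l}s_i^2$ for every $\sigma$. So the Cauchy-Schwarz inequality gives
$$\operatorname{av}\pi_\sigma\|m_\sigma\|^2-\|m\|^2=\operatorname{av}\pi_\sigma\|m_\sigma-m\|^2\ge\frac1{R^2}\sum_{i\le l}s_i^2.$$
Average the induction hypothesis for $\mathbb E_\sigma$ with the weights $\pi_\sigma$, and let $l$ exhaust the eigenvectors. This yields
$$-(k-1)\mathbb EF\le K\beta^2R^2(R^2-\|m\|^2)-K\beta^2\sum_is_i^2.$$
Adding (9) proves (10). ■

**Corollary 5** *An admissible $\bar x$ solves $(\mathfrak P)$ globally if and only if, for each $\varepsilon>0$, there is $k$ with $f+\varepsilon\in\mathcal M_k$.*

*Proof.* Sufficiency is obvious. For necessity we use the following observation.

$(*)$ *If $F$ is a convex quadratic polynomial, nonnegative on the admissible set, and $\varepsilon>0$, then $F+K\|\Pi\|^2\ge-\varepsilon$ on $\mathcal C$ for large $K$.*

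Indeed, points violating this for $K\to\infty$ would have an admissible weak cluster point with $F\le-\varepsilon$. Now apply Lemma 4 to $f+\varepsilon/2$. ■

## 5. The exact increment formula

The next proposition removes the defect $\varepsilon$ by means of a local formula.

**Proposition 6** *Let $\|\bar x\|\le R$, $r=\|x-\bar x\|^2$, $K\ge0$ and $0<\delta\le4LR^2$. Let $f$ be a polynomial and $F$ a convex polynomial of degree at most two, and assume*
$$f-\delta r+Lr^2\in\mathcal M_2,\tag{11a}$$
$$f-F-\delta r\in\mathcal M_2,\tag{11b}$$
$$F+K\|\Pi\|^2\ge-\delta^2/(40L)\quad\text{on }\mathcal C.\tag{11c}$$
*Then $f-\frac\delta2r\in\mathcal M_k$ for some*
$$k\le2+\frac{20LR^2}{\delta}+\frac{40KL\beta^2R^4}{\delta^2}.\tag{12}$$

*Proof.* Put $\varepsilon=\delta^2/(40L)$ and $k_1=\lfloor K\beta^2R^4/\varepsilon\rfloor+2$. Lemma 4, applied to $F+\varepsilon$, and (11b) give $f-\delta r+2\varepsilon\in\mathcal M_{k_1}$.

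Let $s=r/(4R^2)$ and $n=\lceil16LR^2/\delta\rceil\le20LR^2/\delta$, and put $W=(1-s)^n$. By (8), both $s$ and $1-s$ lie in $\mathcal T_1$. Hence $W\in\mathcal T_n$, and
$$1-W=s\sum_{i<n}(1-s)^i\in\mathcal T_n,\qquad ns-(1-W)=s\sum_{i<n}\big(1-(1-s)^i\big)\in\mathcal T_n,$$
$$1-nsW=W+s\sum_{i<n}(1-s)^i\big(1-(1-s)^{n-i}\big)\in\mathcal T_{n+1}.$$
Now
$$\begin{aligned}f-\tfrac\delta2r={}&W(f-\delta r+Lr^2)+(1-W)(f-\delta r+2\varepsilon)\\&+r\big(\tfrac\delta4-4LR^2sW\big)+\big(\delta R^2s-2\varepsilon(1-W)\big).\end{aligned}$$
The first two terms lie in $\mathcal M_{n+k_1}$. The third lies in $\mathcal T_{n+2}$, because $4LR^2/n\le\delta/4$. The fourth lies in $\mathcal T_n$, because $2\varepsilon n\le\delta R^2$. ■

We return to $(\mathfrak P)$. The *first-order conditions* at an admissible $\bar x$ ask for $\lambda\in Z$ and $\mu\in L^2(\Gamma)$ such that
$$J'(\bar x)-\Pi'(\bar x)^*\lambda=(0,0,\mu),\qquad\mu\ge0\text{ on }\{\bar h<h_{\max}\},\quad\mu\le0\text{ on }\{\bar h>h_{\min}\}.\tag{13}$$
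For $\zeta=0$, these are the adjoint system and the projection formula of [16], with $\mu=2\bar h+\vartheta$ and $\vartheta$ the adjoint temperature. They give the classical increment formula
$$f=\langle\lambda,\Pi\rangle+(\mu,y_h)_\Gamma+Q(y),\qquad Q(y):=j(y)-\langle\lambda,B(y\otimes y)\rangle,\tag{14}$$
where $y_h$ is the control component of $y$. The *strong second-order condition* reads
$$Q(y)>0\quad\text{for all }y\ne0\text{ with }\Pi'(\bar x)y=0\text{ and }\mu y_h=0\text{ a.e. on }\Gamma.\tag{15}$$

**Lemma 7** (The local formula.) *Let $\bar x$ be admissible. Suppose $f=\langle\lambda,\Pi\rangle+(\mu,y_h)_\Gamma+Q(y)$, where $Q$ is any quadratic form and $\mu$ has the signs in (13). Let $|\varphi_i|\le1$, put $e_i(y)=(\mu\varphi_i,y_h)_\Gamma$, and assume that, for some $\omega,\delta>0$,*
$$Q(y)+\omega\|\Pi'(\bar x)y\|^2+\frac\omega M\sum_{i=1}^Me_i(y)^2\ge\delta\|y\|^2\qquad\forall y\in X.\tag{16}$$
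*Then (11a) holds for every $L\ge\omega\beta^2+\frac14\omega^3\|\mu\|_{2,\Gamma}^4$.*

*Proof.* Since $\Pi(x)=\Pi'(\bar x)y+B(y\otimes y)$, we have
$$\beta^2r^2-\|\Pi'(\bar x)y\|^2=\big(\beta^2r^2-\|B(y\otimes y)\|^2\big)-\big\langle\Pi'(\bar x)y-B(y\otimes y),\Pi\big\rangle\in\mathcal M_2.\tag{17}$$
Put $\ell=(\mu,y_h)_\Gamma$ and $e=e_i$. The signs of $\mu$ give
$$\ell\pm e=\big(\mu^+(1\pm\varphi_i),h-h_{\min}\big)_\Gamma+\big(\mu^-(1\pm\varphi_i),h_{\max}-h\big)_\Gamma,$$
which is a sum of two elements of $\mathcal G$. Consequently
$$\ell-\omega e^2+\tfrac{\omega^3}4e^2\ell^2=\tfrac12(\ell+e)(1-\omega e)^2+\tfrac12(\ell-e)(1+\omega e)^2+\omega e^2\big(1-\tfrac\omega2\ell\big)^2\in\mathcal M_2.$$
Also $\|\mu\|_{2,\Gamma}^4r^2-e^2\ell^2\in\mathcal S_2$. Average these relations over $i$. Then add $\langle\lambda,\Pi\rangle$, $\omega$ times (17), and the nonnegative quadratic form given by (16). ■

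**Theorem 8** (The exact increment formula.) *Let $\bar x$ be admissible for $(\mathfrak P)$ with $\|\bar\theta\|_2<\varrho$. The following are equivalent:*

(i) *$\bar x$ is the unique global minimizer, and (13) and (15) hold for some $(\lambda,\mu)$.*

(ii) *An exact increment formula (4) of finite order holds at $\bar x$.*

*Proof.* Assume (i). We first establish (16). Choose $|\varphi_i|\le1$ so that the functions $\mu\varphi_i$ are $L^2$-dense in $\{\mu\varphi;\ |\varphi|\le1\}$. If (16) failed for every choice of constants, there would be unit vectors $y_n$ with
$$Q(y_n)+n\|\Pi'(\bar x)y_n\|^2+n\sum_{i\le n}e_i(y_n)^2<\frac1n .$$
Pass to a subsequence with $y_n\rightharpoonup y$. Since $Q$ is bounded, $\Pi'(\bar x)y_n\to0$ and $\mu y_h=0$. By Lemma 1, $B(y_n\otimes y_n)\to B(y\otimes y)$. Hence $Q(y)\le0$, and (15) forces $y=0$. Then $j(y_n)\to0$, which contradicts (5).

Thus (16) holds, and Lemma 7 gives (11a) with some constants $\delta_0$ and $L$. In particular, $f\ge\delta_0r/2$ at admissible points near $\bar x$.

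Next, let $x_n$ be admissible with $f(x_n)\to0$. Uniqueness gives $x_n\rightharpoonup\bar x$. Since $f=J'(\bar x)y+j(y)$, we get $j(x_n-\bar x)\to0$, and (6) gives $x_n\to\bar x$. The admissible set is bounded, so there is $t\in(0,1]$ for which
$$F:=f-t\,j(x-\bar x)$$
is nonnegative on it. This $F$ is convex.

Take $\delta=\min(\delta_0,ta)$ and enlarge $L$ so that $4LR^2\ge\delta$. Then (11b) follows from (6), and (11c) follows from $(*)$. Proposition 6 yields (ii).

Conversely, assume (4). Then $\bar x$ is clearly the unique global minimizer. Near $\bar x$, the factors $\gamma_R$ and $\varrho^2-\|\theta\|_2^2$ are positive. So we may write
$$f-\delta r=\sum_i\sigma_i\gamma_i+\langle\Lambda,\Pi\rangle,$$
where each $\sigma_i$ is nonnegative near $\bar x$, and each $\gamma_i$ is either $1$ or an affine element of $\mathcal G$. Every product $\sigma_i\gamma_i$ vanishes at $\bar x$.

If $\sigma_i(\bar x)=0$, then $\sigma_i'(\bar x)=0$. Such a product has zero gradient and a nonnegative Hessian at $\bar x$. For the remaining indices $\gamma_i(\bar x)=0$. There $\gamma_i'$ is either a nonnegative function carried by $\{\bar h=h_{\min}\}$, or a nonpositive function carried by $\{\bar h=h_{\max}\}$.

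Comparing gradients gives (13), with $\lambda=\Lambda(\bar x)$ and $\mu=\sum\sigma_i(\bar x)\gamma_i'$. There is no cancellation in this sum. Hence $\mu y_h=0$ implies $\gamma_i'y=0$ whenever $\sigma_i(\bar x)>0$. Comparing second-order terms on the subspace in (15) now gives $Q(y)\ge\delta\|y\|^2$. ■

Nonconstant multipliers can be necessary even for small data. Take $\xi=0$ and $\alpha_1>0$, the case excluded in [16; Prop. 10]. Then $Q$ contains the term $\alpha_1(|\nabla y_u|^2,\vartheta)$. If $\vartheta<0$ on a set of positive measure, this term makes $Q$ negative on suitable rapidly oscillating velocities.

## 6. Perturbation of the data

We now drop all assumptions on multipliers, uniqueness and second derivatives. We suppose only:

**(H)** $(\mathfrak P)$ has an admissible point, and every global minimizer satisfies $\|\theta\|_2<\varrho$.

By Lemma 2, (H) holds throughout $\mathcal D$ if $\alpha_1=\alpha_2=0$ and $\varrho>\varrho_0$.

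**Theorem 9** (Polynomial order.) *Assume (H). For every sufficiently small $\eta>0$ there are $\zeta',q'$ with $\|\zeta'\|+\|q'\|\le\eta$ such that the problem with data $(\zeta+\zeta',q+q')$ has an exact increment formula of order at most $(\mathcal R/\eta)^c$, at a point with $\|\bar\theta\|_2<\varrho$. If $\alpha_1=\alpha_2=0$ and $\varrho>\varrho_0$, every $\eta\in(0,1-\|\zeta\|-\|q\|)$ is allowed.*

*Proof.* Let $t=\eta\mathcal R^{-c}$ with $c$ large. Let $J_0\in[1,\mathcal R^c]$ bound the oscillation of $J$ on $\mathcal C$, and put $K_0=J_0/t^2$. Let $\bar x$ minimize $J+K_0\|\Pi\|^2$ over $\mathcal C$, and put
$$q'=\Pi(\bar x),\qquad\tilde\Pi=\Pi-q',\qquad\lambda=-2K_0q'.$$
Comparison with an admissible point gives $\|q'\|\le t$. Hence $\|\bar x\|<R$ by Lemma 2.

We also have $\|\bar\theta\|_2<\varrho$. In the Oberbeck-Boussinesq case this follows from Lemma 2. In general it holds for small $t$: as $t\to0$, weak cluster points of $\bar x$ solve $(\mathfrak P)$, and the temperatures converge in $L^2$.

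Minimality of $\bar x$ means
$$f-\langle\lambda,\tilde\Pi\rangle+K_0\|\tilde\Pi\|^2\ge0\quad\text{on }\mathcal C.\tag{18}$$
The first variation gives (13). Let $\chi$ equal $1$ on $\{\bar h=h_{\min}\}$, $-1$ on $\{\bar h=h_{\max}\}$, and $0$ elsewhere. Put $\Gamma_*=\{\chi\ne0\}$. The second variation gives
$$Q(y)+K_0\|\Pi'(\bar x)y\|^2\ge0\qquad\text{if }y_h=0\text{ on }\Gamma_*.\tag{19}$$
This is obtained first for bounded $y_h$ carried by a set where $\bar h$ stays away from its bounds, and then by density.

Define $\tilde f=f+tj(y)+t(\chi,y_h)_\Gamma$. Up to a constant, $\tilde f/(1+t)$ equals $J+\langle\zeta',\cdot\rangle$ with $\|\zeta'\|\le t\mathcal R^c$. Our choice of $t$ therefore ensures $\|\zeta'\|+\|q'\|\le\eta$. We verify (11) for $\tilde f$ and $\tilde\Pi$.

Formula (14) holds for $\tilde f$ with $\tilde\mu=\mu+t\chi$ and $\tilde Q=Q+tj$. Note that $|\tilde\mu|\ge t$ on $\Gamma_*$. Split $y=y'+(0,0,\psi)$, where $\psi=y_h1_{\Gamma_*}$. Then
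$$\tilde Q(y)=\tilde Q(y')+(1+t)\|\psi\|_{2,\Gamma}^2,\qquad\Pi'(\bar x)y'=\Pi'(\bar x)y+S\psi .$$
By (19) and (5),
$$\tilde Q(y)+2(K_0+t)\big(\|\Pi'(\bar x)y\|^2+\|S\psi\|^2\big)\ge ta\|y\|^2.\tag{20}$$

For small $\epsilon>0$, partition $\Gamma$ into $M\le C\epsilon^{1-d}$ cells $\Gamma_i$ of diameter at most $\epsilon$ and measure at least $\epsilon^{d-1}/C$. The double-integral definition of the $W^{1/2,2}(\Gamma)$-norm shows that replacing $\tilde v$ by its cell averages causes an $L^2(\Gamma)$-error of at most $C\epsilon^{1/2}\|\tilde v\|_{W^{1/2,2}(\Gamma)}$. By the trace theorem and duality,
$$\|S\psi\|^2\le\mathcal R^c\Big(\epsilon\|\psi\|_{2,\Gamma}^2+\epsilon^{1-d}\sum_{i\le M}(1_{\Gamma_i},\psi)_\Gamma^2\Big).$$
Here $(1_{\Gamma_i},\psi)_\Gamma=t^{-1}(\tilde\mu\varphi_i,y_h)_\Gamma$, where $\varphi_i=t/\tilde\mu$ on $\Gamma_i\cap\Gamma_*$ and $\varphi_i=0$ elsewhere. Thus $|\varphi_i|\le1$.

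Taking $\epsilon=(t/\mathcal R)^c$ in (20), we obtain (16) with $\delta=ta/2$ and $\omega\le(\mathcal R/t)^c$. Also $\|\lambda\|+\|\tilde\mu\|_{2,\Gamma}\le(\mathcal R/t)^c$. Lemma 7 gives (11a) with $1\le L\le(\mathcal R/t)^c$.

Finally, take $F=f$. Then (11b) follows from (6) and $(\chi,y_h)_\Gamma\in\mathcal M_1$. By (18) and Young's inequality, (11c) holds with $K=K_0+10L\|\lambda\|^2/\delta^2$. The estimate (12) completes the proof. ■

## 7. Discretization and stability

Let $X_n=Z_n\times H_n$ be closed subspaces of $X$ whose orthogonal projections $I_n$ converge strongly to the identity. Each $H_n$ is either $L^2(\Gamma)$ or the space of functions constant on the cells of a finite partition of $\Gamma$. Let $(\zeta_n,q_n)\to0$, and consider

$$(\mathfrak P_n)\qquad\text{Minimize }J_n:=J+\langle\zeta_n,\cdot\rangle\text{ over }x\in\mathcal C\cap X_n\text{ subject to }\Pi_n(x):=I_n(\Pi(x)-q_n)=0 .$$

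Taking $X_n=X$ gives perturbations of the data. Taking $Z_n$ to be the product of a span of Stokes eigenfunctions and a conforming finite-element space gives the usual Galerkin scheme.

The cones $\mathcal M_k$ for $(\mathfrak P_n)$ are formed on $X_n$, with $\Pi_n$ in place of $\Pi$ and with $\varphi\in H_n$. The proofs of Lemmas 3 and 7 remain valid with the same constants. In Lemma 7 one may replace $\varphi_i$ by $I_n\varphi_i$ without changing $e_i$.

**Lemma 10** *Let $\bar x$, $\lambda$, $\mu$ be as in Theorem 8(i). Let $x_n$ be admissible for $(\mathfrak P_n)$ and satisfy its first-order conditions with $(\lambda_n,\mu_n)\in X_n$. Suppose $(x_n,\lambda_n,\mu_n)\to(\bar x,\lambda,\mu)$. Then, for large $n$, $(\mathfrak P_n)$ has an exact increment formula at $x_n$, with $k$ and $\delta$ independent of $n$.*

*Proof.* On $X_n$ we have $\Pi_n-\Pi=(I_n-I)N-I_nq_n$. Compactness of $N$ and $N'(\bar x)$ gives
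$$\sup_{\mathcal C\cap X_n}\|\Pi_n-\Pi\|\to0,\qquad\big\|\big(\Pi_n'(x_n)-\Pi'(\bar x)\big)|_{X_n}\big\|\to0.\tag{21}$$
Moreover $\mu_n\varphi_i\to\mu\varphi_i$ in $L^2(\Gamma)$. So inequality (16) from the proof of Theorem 8 persists for $(\mathfrak P_n)$, with the same $\omega$ and $\varphi_i$ and with $\delta_0/2$. This gives (11a) with $\delta=\min(\delta_0/2,ta)$ and a fixed $L\ge\delta$.

Put $F_n=J_n-J_n(x_n)-tj(\cdot-x_n)$, with $t$ as in that proof. Then (11b) follows from (6), and $F_n\to F$ uniformly on $\mathcal C$. By $(*)$, choose $K$ such that $F+K\|\Pi\|^2\ge-\delta^2/(80L)$ on $\mathcal C$. In view of (21), condition (11c) holds for $F_n$ and $\Pi_n$ when $n$ is large. No constant in (12) depends on $n$. ■

**Theorem 11** (Mesh-independent exactness.) *Let $\bar x$ satisfy Theorem 8(i) and $\|\bar\theta\|_2<\varrho$, and let $\Pi_z'(\bar x)$ be invertible. Then there are $k$ and $\delta>0$ such that, for all large $n$, $(\mathfrak P_n)$ has a unique global minimizer $x_n$ and*
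$$J_n-J_n(x_n)-\delta\|x-x_n\|^2\in\mathcal M_k .$$
*Moreover $x_n\to\bar x$. If $\dim X_n<\infty$, the semidefinite program*
$$\text{Minimize }\mathbb EJ_n\text{ over the pseudo-expectations of order }k\tag{22}$$
*has the value $\min(\mathfrak P_n)$, and each of its solutions has mean $x_n$.*

*Proof.* The maps $z\mapsto z+I_n(N(z,I_n\bar h)-q_n)$ converge to $\Pi(\cdot,\bar h)$ in $C^1$ on bounded subsets of $Z$. By the inverse function theorem, they have zeros converging to $\bar z$. These zeros lie in $Z_n$ and, together with $I_n\bar h$, are admissible for large $n$.

Hence $(\mathfrak P_n)$ has global minimizers $x_n$, and $\limsup J(x_n)\le J(\bar x)$. By (21) and uniqueness, $x_n\rightharpoonup\bar x$ and $J(x_n)\to J(\bar x)$. The latter gives $h_n\to\bar h$ in norm. Then $z_n=I_n(q_n-N(x_n))\to\bar z$.

The operators $I+I_nN_z'(x_n)$ converge in norm to $\Pi_z'(\bar x)$. So they are invertible on $Z_n$ for large $n$, and the first-order conditions hold at $x_n$. The adjoint equation is
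$$\lambda_n+I_nN_z'(x_n)^*\lambda_n=I_nJ_{n,z}'(x_n).$$
It shows that $\lambda_n\to\lambda$, and consequently $\mu_n\to\mu$. Lemma 10 now gives the formula, which also proves uniqueness of $x_n$.

Finally, every pseudo-expectation of order $k$ satisfies $\mathbb EJ_n\ge J_n(x_n)+\delta\,\mathbb E\|x-x_n\|^2$, and evaluation at $x_n$ is a pseudo-expectation. This proves the assertions about (22). ■

Problem (22) is Lasserre's relaxation of order $k$, with the products of the inequality constraints and $\gamma_R$ added as redundant constraints. Its matrices have at most $(1+\dim X_n)^k$ rows, so its size is polynomial in the number of unknowns.

**Corollary 12** (Genericity.) *Under (H), every neighbourhood of $(\zeta,q)$ contains a nonempty open set of data for which an exact increment formula exists. If $\alpha_1=\alpha_2=0$ and $\varrho>\varrho_0$, such data contain an open dense subset of $\mathcal D$.*

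*Proof.* By Theorems 9 and 8, after a small perturbation we may assume that (i) holds at some $\bar x$ with $\|\bar\theta\|_2<\varrho$.

The operators $\Pi_z'(s\bar z,\bar h)$ are compact perturbations of the identity and depend affinely on $s$. At $s=0$ the operator is triangular and invertible. By the analytic Fredholm theorem, there are $s_n\to1$ such that $\Pi_z'$ is invertible at $x_n=(s_n\bar z,\bar h)$. Put
$$q_n=\Pi(x_n),\qquad\zeta_n=(0,0,\mu)+\Pi'(x_n)^*\lambda-J'(x_n).$$
Both tend to zero. With $X_n=X$, the point $x_n$ satisfies the first-order conditions of $(\mathfrak P_n)$ with the multipliers $(\lambda,\mu)$.

By Lemma 10 and Theorem 8, (i) holds at $x_n$ for large $n$. Fix such an $n$. Theorem 11, applied to this problem without discretization, shows that all nearby data have an exact increment formula. ■

**Remark 13** The passage from local to global certificates has its finite-dimensional origin in [12,13], and weights of the form $(1-s)^n$ are familiar from proofs of Putinar's theorem such as [17]. Step 3 of Lemma 4 adapts the global-correlation and reweighting arguments of [2,3]. Inequality (18) is an augmented-Lagrangian inequality in the sense of [15]. The new point is that the tensor estimate (3) makes these tools independent of the dimension, so that they give exact formulae for the differential equation itself.
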